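# The Memory Cost of Kernel Selection in Online Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a kernel has been fixed, random Fourier features allow changes in a data stream to be detected with little memory. We ask how much memory is needed to compete with the best kernel in a family. For translation-invariant kernels, the answer is governed by the Shtarkov integral $S$ of the spectral measures. On a sufficiently long stream, coming within a factor $A$ of the best kernel's delay guarantee takes $S/A$ bits, up to factors polylogarithmic in the stream length. The lower bound holds for every algorithm, and the upper bound is attained by a window-free procedure that needs no training data.

For Gaussian kernels on $\mathbb R^d$, a scalar bandwidth can be selected cheaply. Selecting one length scale per coordinate, even within a factor of two, takes memory exponential in $d$. Selecting a full metric over $n$ observations takes at least $n^{1-2/(d+1)}$ bits, up to logarithms. Hence the combination of optimal delay and logarithmic memory does not extend to kernel learning, even in the plane.

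## 1 Introduction

An online change detector reads observations one at a time and should raise an alarm soon after their distribution switches from $\mathbb P$ to $\mathbb Q$. Kalinke and Gavioli-Akilagun [1] introduced Online RFF-MMD, a detector based on the maximum mean discrepancy (MMD) and random Fourier features (RFFs; [2]). It needs neither a window nor a reference sample, and with $r$ features it stores $\mathcal O(r\log n)$ numbers. If $r$ is large enough, then at false alarm level $\alpha$ it detects a change at time $\eta$ with delay of order

$$
\frac{\log(2\eta/\alpha)}{\operatorname{MMD}^2_K[\mathbb P,\mathbb Q]}. \tag{1}
$$

This guarantee depends on the kernel $K$. The best kernel depends on $\mathbb Q$, which is seen only after the pre-change data have been compressed, so it cannot be found by tuning on an initial sample. Sequential kernel selection is left open in [1, Section 7].

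We determine how far (1) can be improved in this direction. For a family $\mathcal K$ of kernels, the goal is to replace its denominator by

$$
\Delta^2=\sup_{K\in\mathcal K}\operatorname{MMD}_K^2[\mathbb P,\mathbb Q].
$$

When the kernels have continuous spectral densities $\lambda_K$, the price is $S=\int\sup_K\lambda_K(\omega)\,\mathrm d\omega$. Our contributions are the following.

- **A lower bound for all detectors.** Any detector whose delay is at most $A\log(2n/\alpha)/\Delta^2$ up to a sufficiently large time $n$ needs $\Omega(S/A)$ bits. This holds with unlimited computation and free randomness.
- **An algorithm matching it up to logarithms.** With $m$ times polylogarithmic memory, our detector has delay $(1\vee S/m)/\Delta^2$ times one logarithm. For $m\ge S$, the family enters the delay only inside that logarithm. The obstacle to kernel selection is therefore memory rather than sample size.
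- **Explicit costs for Gaussian kernels.** The three usual ways of tuning a Gaussian kernel behave very differently, as Table 1 shows.

Section 2 discusses earlier work and Section 3 fixes the model. The detector is in Section 4, the lower bound in Section 5, the Gaussian examples in Section 6, and limitations in Section 7. Proofs are deferred to the appendix.

**Table 1.** Memory cost $S$ of tuning $K_\Sigma(x,y)=\exp(-\frac12(x-y)^{\mathsf T}\Sigma(x-y))$ over $I\preceq\Sigma\preceq R^2I$. Here $\gamma_d=2(d/2e)^{d/2}/\Gamma(d/2)\le\sqrt{d/\pi}$.

| Quantity selected | Form of $\Sigma$ | Shtarkov integral $S$ |
|---|---|---|
| Bandwidth | Multiple of $I$ | $1+\gamma_d\log R$ |
| Coordinate length scales | Diagonal | $(1+\sqrt{2/(\pi e)}\,\log R)^d$ |
| Metric ($d\ge2$) | Arbitrary | Between $R^{d-1}$ and $2R^{d-1}$ |

## 2 Related work

Online RFF-MMD [1], NEWMA [3] and online kernel CUSUM [4] all work with a fixed kernel. The recent detector of Jiang and Bodenham [5] adapts its forgetting factor, again for a fixed kernel. Geometric grids of candidate locations, which we also use, are treated in general by Moen [6].

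The supremum of the MMD over a family was studied by Sriperumbudur et al. [7]. Offline tests can aggregate over kernels at a small statistical cost [8], and Meyer and Musco [9] reach a similar conclusion for tuning stationary kernels in regression. These results count samples. Choi and Kim [10] count the features needed by the RFF two-sample test. We know of no earlier memory lower bound for kernel selection.

The closest lower bounds concern sketching the $\ell_\infty$ norm [11] and testing discrete distributions with limited communication or memory [12, 13]. We take from [11] the principle that a short summary cannot be sensitive in many directions at once. Barnes, Han and Özgür [14] express this principle through the trace of the Fisher information. Wu, Wang and Deng [15] use the entropy of Gaussian smoothings to bound the memory needed for mean estimation. Our reduction from samples to Gaussian observations uses the square-root transform from asymptotic equivalence theory [16], together with the device of approximating a signed kernel by a Markov kernel [17].

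Our detector combines Shtarkov's normalized maximum likelihood distribution [18] with two ideas from streaming algorithms: random projections with limited independence [19] and decomposition into level sets [20].

## 3 Preliminaries

We first define adaptivity and memory (Section 3.1), and then the quantity that links them (Section 3.2). The letters $c$ and $C$ denote positive absolute constants, unless a subscript $d$ indicates dependence on the dimension.

### 3.1 Problem statement

The observations $X_1,X_2,\ldots\in\mathbb R^d$ are independent. They have law $\mathbb P$ up to time $\eta$ and law $\mathbb Q$ afterwards, where $\mathbb P$, $\mathbb Q$ and $\eta$ are unknown. We write $\mathbb P_\eta$ for the resulting probability, including the detector's randomness, and $\mathbb P_\infty$ when there is no change.

A *detector* updates a state by measurable maps

$$
Z_t=\Phi_t(Z_{t-1},X_t,U),
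$$

where $Z_0$ is fixed and $U$ is a random element independent of the data. Its stopping time $N$ is the first visit to an absorbing alarm state. It *uses $M$ bits up to time $n$* if $Z_t$ takes at most $2^M$ values for each $t\le n$. The clock, the randomness $U$ and the computation within a step are free.

**Definition 1.** A detector is *$(\alpha,D,n)$-adaptive* to $\mathcal K$ if, for all $\mathbb P$ and $\mathbb Q$:

1. $\mathbb P_\infty(N<\infty)\le\alpha$;
2. $\mathbb P_\eta(N\le\eta+\tau)\ge1-\alpha$ for all positive integers $\tau\le\eta\le n$ with $\tau\Delta^2\ge D$.

An oracle that runs the detector of [1] with the best kernel corresponds to $D=C\log(2n/\alpha)$. The restriction $\tau\le\eta$ corresponds to the signal strength condition of [1, Theorem 3].

### 3.2 The Shtarkov integral of a kernel family

**Assumption 1.** Each $K\in\mathcal K$ is a real, continuous, translation-invariant, positive definite kernel with $K(0,0)=1$.

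By Bochner's theorem, $K(x,y)=\int e^{-i\omega^{\mathsf T}(x-y)}\,\mathrm d\Lambda_K(\omega)$ for a probability measure $\Lambda_K$. Consequently,

$$
\operatorname{MMD}_K^2[\mathbb P,\mathbb Q]=\int|\chi|^2\,\mathrm d\Lambda_K,
\qquad
\chi(\omega)=\int e^{i\omega^{\mathsf T}x}\,\mathrm d(\mathbb Q-\mathbb P)(x). \tag{2}
$$

Equivalently, the MMD is the supremum of $\mathbb Qf-\mathbb Pf$ over the unit ball of the reproducing kernel Hilbert space $\mathcal H_K$. Functions in this ball satisfy $|f|\le1$.

Let $\Lambda^*$ be the smallest measure with $\Lambda^*\ge\Lambda_K$ for all $K\in\mathcal K$. The *Shtarkov integral* is

$$
S=\Lambda^*(\mathbb R^d)=\sup\sum_j\Lambda_{K_j}(E_j)\ \ge 1, \tag{3}
$$

where the supremum runs over finite Borel partitions $(E_j)$ and kernels $K_j\in\mathcal K$. If the $\Lambda_K$ have continuous densities $\lambda_K$, then $\Lambda^*$ has density $\sup_K\lambda_K$.

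## 4 Online kernel selection via pooled Fourier features

Assume in this section that $S<\infty$. We define the stopping time, describe its implementation, and state its guarantees.

### 4.1 The stopping time

The kernel with spectral measure $\bar\Lambda=\Lambda^*/S$ has squared MMD at least $\Delta^2/S$. To recover the lost factor, we draw many pools of frequencies from $\bar\Lambda$ and monitor each pool separately. Small pools detect a weak signal at common frequencies. Large pools detect a strong signal at rare frequencies.

Fix $m,r\in\mathbb N$ and a Borel map $\Psi:[0,1)\to\mathbb R^d$ that sends the uniform law to $\bar\Lambda$. To build a *pooled feature of size $k$*, draw independent uniform $u_0,\ldots,u_4\in[0,1)$ and put

$$
\omega_j=\Psi\big((u_3+ju_4)\bmod1\big),\qquad
\vartheta_j=2\pi(u_0+u_1j+u_2j^2),
$$

$$
f^\circ(x)=\frac1{\sqrt k}\sum_{j=1}^k\cos(\omega_j^{\mathsf T}x+\vartheta_j).
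$$

The feature $f$ is $f^\circ$ rounded towards zero to a multiple of $1/r$. For each power of two $k\in[1,r]$, draw $B=\lceil48m\log(2/\alpha)\rceil$ features, all independently. This gives $p=B(\lfloor\log_2r\rfloor+1)$ features in total.

For a power of two $\ell\ge1$ and a multiple $t\ge3\ell$ of $\ell$, consider the blocks $I=(t-3\ell,t-2\ell]$ and $I'=(t-\ell,t]$. Let $N$ be the first $t$ at which some such $\ell$ and some feature $f$ satisfy

$$
\Big(\sum_{i\in I'}f(X_i)-\sum_{i\in I}f(X_i)\Big)^2>\beta_t\sum_{i\in I\cup I'}f(X_i)^2,
\qquad \beta_t=4\log\frac{4pt^3}{\alpha}. \tag{4}
$$

### 4.2 The algorithm

For each feature and block length, we store the sums of $f$ and $f^2$ over the current block and the two preceding blocks. We also keep their totals since time one, which initialize each new block length. An observation is processed in three steps.

1. **Evaluation.** Regenerate each feature from its five random numbers and evaluate it at $X_t$.
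2. **Testing.** Update the sums and check (4) for the blocks that end at $t$.
3. **Shifting.** For each block length dividing $t$, discard the oldest block and open a new one.

Up to time $n$, each sum is a multiple of $r^{-2}$ of magnitude at most $nr$. The memory is therefore

$$
M=\mathcal O\big(m\log(2/\alpha)\log(2r)\log(2n)\log(2rn)\big)\ \text{bits}. \tag{5}
$$

The read-only randomness consists of $5p$ numbers. Each observation costs fewer than $2Br$ evaluations of $\Psi$ and of the cosine, and $\mathcal O(p\log(2n))$ counter updates.

### 4.3 Theoretical results

The self-normalization in (4) controls false alarms for every realization of the features.

**Theorem 1.** *For all $\alpha\in(0,1)$, $m,r\in\mathbb N$ and $\mathbb P$, the stopping time (4) satisfies $\mathbb P_\infty(N<\infty)\le\alpha$.*

The delay bound decreases in proportion to $1/m$, up to a logarithm, until $m$ reaches $S$.

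**Theorem 2.** *There is an absolute constant $C_1$ with the following property. If the integers $\tau\le\eta$ and $r$ satisfy*

$$
\tau\ge C_1\Big(1\vee\frac Sm\Big)\frac{\log(2p\eta/\alpha)}{\Delta^2},
\qquad
r\ge\Big(1\vee\frac Sm\Big)\frac{24}{\Delta^2},
$$

*then the stopping time (4) satisfies $\mathbb P_\eta(N\le\eta+\tau)\ge1-\alpha$.*

The second condition follows from the first whenever $r\ge\eta$. Thus $r=n$ serves all changes up to time $n$, with no knowledge of $\Delta$. The theorem places no restriction on the dimension or on the supports of $\mathbb P$ and $\mathbb Q$.

## 5 Minimax optimality

The hard distributions are supported on a grid. For $\rho>0$ and $q\in\mathbb N$, let

$$
\mathcal G=\frac\pi\rho\{0,\ldots,q-1\}^d,\qquad G=q^d,\qquad\Omega=[-\rho,\rho]^d.
$$

The grid versions of the spectral density and the Shtarkov integral are

$$
\lambda_K^{\mathcal G}(\omega)=\frac1{G|\Omega|}\sum_{x,y\in\mathcal G}K(x,y)\cos\big(\omega^{\mathsf T}(x-y)\big),
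\qquad
S_{\mathcal G}=\int_\Omega\sup_{K\in\mathcal K}\lambda_K^{\mathcal G}(\omega)\,\mathrm d\omega.
$$

Lemma 1 shows that $S_{\mathcal G}\le G$ and $\sup_{\mathcal G}S_{\mathcal G}\ge S$. Our main result is the following.

**Theorem 3.** *There are absolute constants $c_2,C_2>0$ such that the following holds under Assumption 1. Let $\alpha\le1/4$ and $D\ge\log(2n)$, and let $\mathcal G$ be a grid with $S_{\mathcal G}\ge8$. Every $(\alpha,D,n)$-adaptive detector that uses $M$ bits up to time $n$ satisfies*

$$
M\ \ge\ c_2\,\frac{S_{\mathcal G}}D\,\log\frac{nS_{\mathcal G}}{C_2DG^2}. \tag{6}
$$

The proof restricts only the state at time $n$. The bound therefore persists if the detector may inspect $\mathbb P$ itself before choosing that state, and has unlimited memory afterwards.

The argument runs as follows. To detect a sinusoidal perturbation of $\mathbb P$ at frequency $\omega$, the state must carry Fisher information in that direction proportional to $\sup_K\lambda_K^{\mathcal G}(\omega)$. These requirements add over frequencies, which gives $S_{\mathcal G}$. By de Bruijn's identity they also add over signal strengths, which gives the logarithm.

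Together, the three theorems determine the trade-off. Let $M^*(A)$ be the least memory of an $(\alpha,A\log(2n/\alpha),n)$-adaptive detector.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $32\le S<\infty$, and choose a grid with $S_{\mathcal G}\ge S/4$. For all $n\ge C\vee G^3$, $1/n\le\alpha\le1/4$ and $C\le A\le S$,*

$$
c\,\frac SA\ \le\ M^*(A)\ \le\ C\,\frac SA\,\log(1/\alpha)\log^3n.
$$

## 6 Examples

For Gaussian kernels, both $S$ and the required stream length are explicit.

**Proposition 1.** *For $R\ge1$, the values in Table 1 hold. Moreover, every subfamily of $\{K_\Sigma:I\preceq\Sigma\preceq R^2I\}$ admits a grid in $[0,2d]^d$ with $S_{\mathcal G}\ge S/4$ and $G\le(3dR)^{2d}$.*

**Bandwidth.** Theorem 2 with $m=\lceil1+\sqrt{d/\pi}\,\log R\rceil$ competes with all bandwidths in a range of ratio $R$. This removes the need for a pilot sample once a crude range is known.

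**Coordinate length scales.** For $R=2$ we have $S=(1.335\ldots)^d$. Take $n=(6d)^{6d}$, $\alpha=1/4$ and $d$ large. By Corollary 1, the memory needed to stay within a sufficiently large constant factor of the oracle delay is $(1.335\ldots)^d$, up to a factor polynomial in $d$.

**Metric.** Here the memory grows polynomially in the stream length, even when the dimension is fixed.

**Corollary 2.** *Let $d\ge2$ and $\mathcal K=\{K_\Sigma:I\preceq\Sigma\preceq R^2I\}$ with $R\ge n^{1/(d+1)}$. There is $c_d>0$, depending only on $d$, such that for $\alpha\le1/4$ and $\log(2n)\le D\le c_dn$, every $(\alpha,D,n)$-adaptive detector needs*

$$
M\ \ge\ \frac{c_d}D\Big(\frac nD\Big)^{\frac{d-1}{d+1}}
$$

*bits, even for data in $[0,2d]^d$. For $R=n^{1/(d+1)}$, the value $D=C\log(2n/\alpha)$ is attained with $\mathcal O\big(n^{\frac{d-1}{d+1}}\log(1/\alpha)\log^3n\big)$ bits.*

Up to logarithms, the oracle delay thus requires $n^{1/3}$ bits in the plane and $n^{1/2}$ bits in three dimensions, and the exponent tends to one as $d$ grows. Conversely, polylogarithmic memory forces $D\ge n^{(d-1)/(2d)}$, up to logarithms.

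## 7 Limitations

The bounds in Corollary 1 differ by a factor of $\log(1/\alpha)\log^3n$, and the smallest admissible $n$ depends on the family. They identify the leading cost when $S$ dominates this factor. This covers the last two examples above, but for a scalar bandwidth only the upper bound is informative. For metrics with unbounded condition number, we do not know whether the exponent in Corollary 2 is sharp.

The lower bound is a worst case over pre-change distributions, and structured data may be easier. The running time of our detector is linear in $r$, although its memory is polylogarithmic in $r$. We have not optimized constants or evaluated the detector empirically.

## A Appendix

Appendix A.1 proves the results of the main text. It uses two lemmas from Appendix A.2 and the standard facts stated in Appendix A.3.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

Condition on the features, and fix $f$, $\ell$ and $t$. Under $\mathbb P_\infty$, the differences

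$$
W_i=f(X_{t-\ell+i})-f(X_{t-3\ell+i}),\qquad 1\le i\le\ell, \tag{7}
$$

are independent and symmetric. Since $\sum_iW_i^2\le2\sum_{i\in I\cup I'}f(X_i)^2$, the event (4) implies $(\sum_iW_i)^2>\frac{\beta_t}2\sum_iW_i^2$.

Conditionally on the $|W_i|$, Hoeffding's inequality bounds the probability of this event by $2e^{-\beta_t/4}=\alpha/(2pt^3)$. At most $pt$ tests are made at time $t$, and $\sum_t\alpha/(2t^2)\le\alpha$. ∎

#### A.1.2 Proof of Theorem 2

Put $\delta^2=\Delta^2/(2(1\vee S/m))$. Then $\delta^2\le2$ and $r\ge12/\delta^2$. Call a feature *good* if

$$
|\mathbb Qf-\mathbb Pf|\ge\delta/4,\qquad \mathbb Pf^2+\mathbb Qf^2\le24,\qquad |f|\le2/\delta.
$$

**Step 1: level sets.** Let $g=|\chi|^2\le4$, with $\chi$ as in (2). For $k=1,2,4,\ldots$, put $h_k=\bar\Lambda(g>k\delta^2)$. Summing a geometric series gives the pointwise bound

$$
g\le\delta^2+\delta^2\sum_kk\,\mathbf 1\{g>k\delta^2\}.
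$$

Integrate against $\Lambda_K$, use $\Lambda_K\le S\bar\Lambda$ for the indicators, and take the supremum over $K$. This gives $\Delta^2\le\delta^2+S\delta^2\sum_kkh_k$. As $\delta^2\le\Delta^2/2$, we get $\sum_kkh_k\ge1/m$, and hence

$$
\sum_k(1\wedge kh_k)\ge1/m. \tag{8}
$$

Only sizes $k<4/\delta^2\le r$ contribute to this sum.

**Step 2: a good feature exists.** Fix such a $k$, and let $H$ count the $j\le k$ with $g(\omega_j)>k\delta^2$. The $\omega_j$ are pairwise independent with law $\bar\Lambda$, so

$$
\Pr(H\ge1)\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\frac{kh_k}{1+kh_k}\ge\frac12(1\wedge kh_k).
$$

Condition on frequencies with $H\ge1$. Then $V=k^{-1}\sum_jg(\omega_j)>\delta^2$, and

$$
\mathbb Qf^\circ-\mathbb Pf^\circ=\operatorname{Re}\zeta,\qquad \zeta=k^{-1/2}\sum_j\chi(\omega_j)e^{i\vartheta_j}.
$$

The phases are orthogonal, so $\mathbb E|\zeta|^2=V$. The mean of $e^{i(\vartheta_j+\vartheta_{j'}-\vartheta_l-\vartheta_{l'})}$ vanishes unless $j+j'=l+l'$ and $j^2+j'^2=l^2+l'^2$. These equations force $\{j,j'\}=\{l,l'\}$, so $\mathbb E|\zeta|^4\le2V^2$. Averaging over the common phase $u_0$ gives

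$$
\mathbb E(\operatorname{Re}\zeta)^2=V/2,\qquad \mathbb E(\operatorname{Re}\zeta)^4=\tfrac38\mathbb E|\zeta|^4\le\tfrac34V^2.
$$

By the Paley–Zygmund inequality, $|\operatorname{Re}\zeta|\ge\sqrt V/2>\delta/2$ with probability at least $1/12$.

Also $\mathbb Ef^\circ(x)^2=1/2$ for every $x$. By Markov's inequality, $\mathbb P(f^\circ)^2+\mathbb Q(f^\circ)^2$ exceeds $24$ with probability at most $1/24$. Rounding does not increase $|f^\circ|\le\sqrt k\le2/\delta$, and it changes the difference of means by at most $2/r\le\delta^2/6\le\delta/4$.

A feature of size $k$ is therefore good with probability at least $(1\wedge kh_k)/48$. By (8) and independence, the probability that no feature is good is at most $e^{-B/(48m)}\le\alpha/2$.

**Step 3: a good feature raises the alarm.** Choose a power of two $\ell\in(\tau/4,\tau/2]$, and put $t=\ell\lfloor\eta/\ell\rfloor+2\ell$. Then $3\ell\le t\le\eta+\tau\le2\eta$. The block $I$ lies before the change and $I'$ lies after it. For $C_1$ large enough, $\ell\delta^2\ge3200\beta_t$.

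Condition on the features and fix a good one. The variables (7) are i.i.d., with variance at most $24$ and mean at least $\delta/4$ in absolute value. They lie within $8/\delta$ of their mean. Bernstein's inequality gives

$$
\Pr\Big(\Big|\sum_iW_i\Big|<\ell\delta/8\Big)\le2e^{-\ell\delta^2/3200}.
$$

The sum $\sum_{i\in I\cup I'}f(X_i)^2$ has mean at most $24\ell$ and summands in $[0,4/\delta^2]$. By Chernoff's bound, it exceeds $48\ell$ with probability at most $e^{-\ell\delta^2}$.

Outside these two events, the left side of (4) is at least $\ell^2\delta^2/64\ge50\ell\beta_t$, while the right side is at most $48\ell\beta_t$. The two events have total probability at most $3e^{-\beta_t}\le\alpha/2$. ∎

#### A.1.3 Proof of Theorem 3

Let $C_0$ be a large absolute constant, take $C_2=eC_0$, and put

$$
\tau_0=\frac{C_0DG^2}{S_{\mathcal G}},\qquad w_0=\frac{S_{\mathcal G}}{8G}\ge\frac1G.
$$

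We may assume $\tau_0\le n$, since otherwise the right side of (6) is negative.

Identify functions on $\mathcal G$ with vectors in $\mathbb R^G$, with products taken pointwise. Write $\langle v,f\rangle=G^{-1}\sum_xv(x)f(x)$, and define the seminorms

$$
\|v\|_K=\Big\|\frac1G\sum_xv(x)K(\cdot,x)\Big\|_{\mathcal H_K}=\sup_{\|f\|_{\mathcal H_K}\le1}\langle v,f\rangle,
\qquad \|v\|_{\mathcal K}=\sup_{K\in\mathcal K}\|v\|_K.
$$

Note that $\|v\|_{\mathcal K}\le\max_x|v(x)|$. For a positive function $b$, let $P_b$ be the distribution on $\mathcal G$ with masses proportional to $b(x)^2$.

We draw the pre-change law at random. Let $a=1+\theta$, where the $\theta(x)$ are i.i.d. with density $100\cos^2(50\pi u)$ on $|u|\le1/100$. This density is centered and has Fisher information $10^4\pi^2$. Let $Z$ be the detector's state after $n$ observations from $P_a$.

In Steps 1–3, fix a real $\tau\in[\tau_0,n]$ and a deterministic function $v$ with

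$$
\langle v,1\rangle=0,\qquad |v|\le2,\qquad w:=\|v\|_{\mathcal K}^2\ge w_0.
$$

Put $\varepsilon=4\sqrt{D/(\tau w)}$. For large $C_0$ we have $\tau\ge4096D/w_0^2$, so $\varepsilon\le\sqrt w/16\le1/8$. In particular, $a+\varepsilon v$ takes values in $[0.74,1.26]$.

**Step 1: the shift $\varepsilon v$ must be detected.** Choose $f$ in the unit ball of some $\mathcal H_K$ with $\langle v,f\rangle\ge\frac34\sqrt w$. Let $b=a+\varepsilon v$ and $\bar f=P_af\in[-1,1]$. Since $\langle a^2,f-\bar f\rangle=0$,

$$
P_bf-P_af=\frac{2\varepsilon\langle av,f-\bar f\rangle+\varepsilon^2\langle v^2,f-\bar f\rangle}{\langle b,b\rangle}.
$$

Since $\langle v,1\rangle=0$,

$$
\langle av,f-\bar f\rangle=\langle v,f\rangle+\langle\theta,vf\rangle-\bar f\langle\theta,v\rangle.
$$

Both $\langle\theta,vf\rangle$ and $\langle\theta,v\rangle$ have second moment at most $4\cdot10^{-4}/G\le4\cdot10^{-4}w$. By Chebyshev's inequality, with probability at least $0.94$ both are at most $\sqrt w/8$ in absolute value. On this event $\langle av,f-\bar f\rangle\ge\sqrt w/2$. Using $|\langle v^2,f-\bar f\rangle|\le8$ and $\langle b,b\rangle\le2$, we get

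$$
P_bf-P_af\ge\frac{\varepsilon\sqrt w-8\varepsilon^2}2\ge\frac{\varepsilon\sqrt w}4=\sqrt{D/\tau}.
$$

Thus, with probability at least $0.94$, the pair $(P_a,P_{a+\varepsilon v})$ satisfies $\tau\Delta^2\ge D$.

**Step 2: simulating the next observations.** Let $s=G/(256\tau)$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^G$. We give one randomized map that, for every $b\ge1/2$, turns $b+\sqrt s\,\xi$ into a sample within total variation $0.01$ of $P_b^{\otimes\lceil\tau\rceil}$.

Multiply the input by $\sqrt{8\tau/G}$. Its coordinates become independent $\mathcal N(\mu_x,1/32)$ variables, with $\mu_x^2=8\tau b(x)^2/G\ge2\tau/G$. Lemma 2 converts them into independent $\operatorname{Poisson}(\mu_x^2)$ counts, with total variation error at most $2Ge^{-\tau/G}$.

List each grid point as often as its count prescribes, and permute the list uniformly at random. For exact Poisson counts, the list is i.i.d. from $P_b$ given its length. The length is Poisson with mean at least $2\tau$, so it is below $\tau$ with probability at most $e^{-\tau/4}$. Output the first $\lceil\tau\rceil$ entries, padding arbitrarily if necessary.

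Since $S_{\mathcal G}\le G$, we have $C_0DG\le\tau\le n$. Hence $G\le n$ and $\tau\ge C_0G\log(2G)$. The total error is at most $0.01$ for large $C_0$.

**Step 3: Fisher information in one direction.** Put $Y_s=a+\sqrt s\,\xi$. Given $(U,Z,y)$, apply Step 2 to $y$, resume the detector from state $Z$ on the simulated sample, and report whether it ends in the alarm state.

- For $y=Y_s$ there is no change, so the alarm probability is at most $0.25+0.01$.
- For $y=Y_s+\varepsilon v$, apply Step 1 and Definition 1 with $\eta=n$ and $\lceil\tau\rceil\le n$. The alarm probability is at least $0.75-0.06-0.01$.

The laws of $(U,Z,Y_s)$ and $(U,Z,Y_s+\varepsilon v)$ are therefore at total variation distance at least $2/5$.

Let $p_s$ be the conditional density of $Y_s$ given $(U,Z)$. It is smooth and positive, because $\xi$ is independent of $(a,U,Z)$. Define

$$
J_s=\mathbb E\int\frac{\nabla p_s\nabla p_s^{\mathsf T}}{p_s}.
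$$

Integrating along the shift and applying the Cauchy–Schwarz inequality gives

$$
\frac25\le\frac12\mathbb E\int|p_s(y)-p_s(y-\varepsilon v)|\,\mathrm dy
\le\frac\varepsilon2\mathbb E\int|v^{\mathsf T}\nabla p_s|
\le\frac\varepsilon2\sqrt{v^{\mathsf T}J_sv}.
$$

Hence $v^{\mathsf T}J_sv\ge\tau w/(25D)$. The matrix $J_s$ is positive semidefinite and does not depend on $v$. So every $v$ with $\langle v,1\rangle=0$ and $|v|\le2$ satisfies

$$
v^{\mathsf T}J_sv\ge\frac\tau{25D}\big(\|v\|_{\mathcal K}^2-w_0\big). \tag{9}
$$

**Step 4: summing over frequencies.** Draw $\omega$ uniformly from $\Omega$. Put $e_1(x)=\cos(\omega^{\mathsf T}x)$, $e_2(x)=\sin(\omega^{\mathsf T}x)$ and $v_j=e_j-\langle e_j,1\rangle$. For grid points, $\mathbb E\cos(\omega^{\mathsf T}(x-y))=\mathbf 1\{x=y\}$. Thus $\mathbb E\sum_je_je_j^{\mathsf T}=I$. Since centering is an orthogonal projection,

$$
\mathbb E\sum_jv_jv_j^{\mathsf T}\preceq I,\qquad \mathbb E\sum_j\langle e_j,1\rangle^2=\frac1G.
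$$

By the definition of $S_{\mathcal G}$, the triangle inequality and $\|1\|_{\mathcal K}\le1$,

$$
\frac{S_{\mathcal G}}G=\mathbb E\sup_K\sum_j\|e_j\|_K^2\le2\,\mathbb E\sum_j\|v_j\|_{\mathcal K}^2+\frac2G.
$$

As $S_{\mathcal G}\ge8$, this gives $\mathbb E\sum_j\|v_j\|_{\mathcal K}^2\ge3w_0$. Applying (9) to $v_1$ and $v_2$ yields

$$
\operatorname{tr}J_s\ge\mathbb E\sum_jv_j^{\mathsf T}J_sv_j\ge\frac{\tau w_0}{25D}=\frac{S_{\mathcal G}}{51200\,Ds}. \tag{10}
$$

**Step 5: summing over signal strengths.** Inequality (10) holds for all $s$ between $s_0=G/(256n)$ and $s_1=G/(256\tau_0)$. Write $h$ for differential entropy and $c_0=1/102400$. De Bruijn's identity, applied conditionally on $(U,Z)$, gives

$$
h(Y_{s_1}\mid U,Z)-h(Y_{s_0}\mid U,Z)=\frac12\int_{s_0}^{s_1}\operatorname{tr}J_s\,\mathrm ds\ge c_0\frac{S_{\mathcal G}}D\log\frac n{\tau_0}. \tag{11}
$$

We now bound the left side from above. Conditioning reduces entropy, so $h(Y_{s_1}\mid U,Z)\le h(Y_{s_1})$. Since $U$ is independent of $Y_{s_0}$ and $Z$ takes at most $2^M$ values,

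$$
h(Y_{s_0})-h(Y_{s_0}\mid U,Z)=\mathrm I(Y_{s_0};Z\mid U)\le M\log2.
$$

Finally, Theorem 5 applied without conditioning gives

$$
h(Y_{s_1})-h(Y_{s_0})\le\frac{s_1}2\,10^4\pi^2G\le\frac{200\,S_{\mathcal G}}{C_0D}.
$$

For $C_0\ge200/c_0$, these three bounds and (11) imply

$$
M\log2\ge c_0\frac{S_{\mathcal G}}D\log\frac n{e\tau_0},
$$

which proves (6). ∎

#### A.1.4 Proof of Corollary 1

For the lower bound, put $D=A\log(2n/\alpha)\le3A\log n$. Since $A\le S\le4S_{\mathcal G}$ and $G^2\le n^{2/3}$,

$$
\frac{nS_{\mathcal G}}{C_2DG^2}\ge\frac{n^{1/3}}{12C_2\log n}\ge n^{1/4}
$$

once $n$ exceeds an absolute constant. Theorem 3 gives $M^*(A)\ge c_2S/(48A)$.

For the upper bound, take $r=n$. Whenever $m\le2n$, we have $C_1\log(2pn/\alpha)\le C'\log(2n/\alpha)$ for an absolute constant $C'$. Let $A\ge C'$ and $m=\lceil C'S/A\rceil$. Then $m\le S+1\le4G+1\le n$ and $1\vee S/m\le A/C'$. Theorems 1 and 2 show that the detector is $(\alpha,A\log(2n/\alpha),n)$-adaptive. Since $m\le(C'+1)S/A$, the memory bound follows from (5). ∎

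#### A.1.5 Proof of Proposition 1

The spectral measure of $K_\Sigma$ is $\mathcal N(0,\Sigma)$.

**Bandwidth.** For $\Sigma=\sigma^2I$, the density at $\omega$ is maximized by $\sigma=|\omega|/\sqrt d$, clipped to $[1,R]$. The regions $|\omega|\le\sqrt d$ and $|\omega|\ge R\sqrt d$ together contribute $\Pr(\chi_d^2\le d)+\Pr(\chi_d^2\ge d)=1$. Between them, the maximal density is $(2\pi e|\omega|^2/d)^{-d/2}$, which integrates to $\gamma_d\log R$. Stirling's lower bound on $\Gamma(d/2)$ gives $\gamma_d\le\sqrt{d/\pi}$.

**Coordinate length scales.** The supremum and the integral factorize over coordinates, and $\gamma_1=\sqrt{2/(\pi e)}$.

**Metric.** If $\sigma^2$ is the largest eigenvalue of $\Sigma$, then $\det\Sigma\ge\sigma^2$ and $\omega^{\mathsf T}\Sigma^{-1}\omega\ge|\omega|^2/\sigma^2$. Both are equalities when $\omega$ is the leading eigenvector and all other eigenvalues equal one. Hence

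$$
\sup_K\lambda_K(\omega)=(2\pi)^{-d/2}\max_{1\le\sigma\le R}\sigma^{-1}e^{-|\omega|^2/(2\sigma^2)}. \tag{12}
$$

Choosing $\sigma=R$ gives $S\ge R^{d-1}$. This choice is optimal on $|\omega|\ge R$, so that region contributes at most $R^{d-1}$. On $|\omega|\le R$, the maximum is at most $1/|\omega|$, and the contribution is at most

$$
\frac{2^{1-d/2}}{(d-1)\Gamma(d/2)}R^{d-1}\le R^{d-1}.
$$

**The grid.** For any subfamily, $\sup_K\lambda_K(\omega)\le(2\pi)^{-d/2}e^{-|\omega|^2/(2R^2)}$. Take $\rho=2R\sqrt{d\log(3R)}$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$,

$$
\Lambda^*(|\omega|>\rho)\le R^d2^{d/2}e^{-\rho^2/(4R^2)}=(\sqrt2/3)^d<1/2.
$$

Thus $\Lambda^*(\Omega)\ge S/2$. Lemma 1(b) gives $S_{\mathcal G}\ge S/4$ and $G\le(2d\rho)^d\le(3dR)^{2d}$. ∎

#### A.1.6 Proof of Corollary 2

Let $1\le\rho\le R$. Taking $\sigma=\rho$ in (12) and integrating over $|\omega|\le\rho$ gives $\Lambda^*(\Omega)\ge2c_d'\rho^{d-1}$ for some $c_d'>0$. The grid of Lemma 1(b) therefore has $S_{\mathcal G}\ge c_d'\rho^{d-1}$ and $G\le(2d\rho)^d$.

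Choose $\rho=c_d''(n/D)^{1/(d+1)}$, with $c_d''\le1$ small enough that $nS_{\mathcal G}/(C_2DG^2)\ge e$. If $n/D$ exceeds a constant depending on $d$, then $1\le\rho\le R$ and $S_{\mathcal G}\ge8$. Theorem 3 gives $M\ge c_2c_d'\rho^{d-1}/D$. Its proof uses only distributions on $\mathcal G\subset[0,2d]^d$.

For the upper bound, $S\le2n^{(d-1)/(d+1)}$ by Proposition 1. Apply Theorems 1 and 2 and (5) with $m=\lceil S\rceil\le2n$ and $r=n$. ∎

### A.2 Auxiliary results

The first lemma compares the Shtarkov integral with its grid version.

**Lemma 1.**

*(a) Every grid satisfies $S_{\mathcal G}\le G$, and $\sup_{\mathcal G}S_{\mathcal G}\ge S$.*

*(b) Suppose that $\mathcal K$ consists of Gaussian kernels $K_\Sigma$ with $\Sigma\succeq I$. For $\rho\ge1$ and $q=\lceil2d\rho/\pi\rceil$, we have $\mathcal G\subset[0,2d]^d$, $G\le(2d\rho)^d$ and $S_{\mathcal G}\ge\Lambda^*(\Omega)/2$.*

*Proof.* The bound $S_{\mathcal G}\le G$ follows from $|K|\le1$. Put $T=q\pi/\rho$. Bochner's theorem gives $\lambda_K^{\mathcal G}=F*\Lambda_K$, where

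$$
F(u)=\frac{\big|\sum_{x\in\mathcal G}e^{iu^{\mathsf T}x}\big|^2}{G|\Omega|}
=\prod_{j=1}^d\frac{\sin^2(Tu_j/2)}{2\rho q\sin^2(\pi u_j/(2\rho))}
\ge\prod_{j=1}^d\frac{2\sin^2(Tu_j/2)}{\pi Tu_j^2}=:F_T(u).
$$

Each factor of $F_T$ is the Fejér probability density, whose characteristic function is $(1-|x|/T)_+$.

(a) Fix $S'<S$. By (3) and inner regularity, there are finitely many disjoint compact sets $E_j$ and kernels $K_j$ with $\sum_j\Lambda_{K_j}(E_j)>S'$. Enlarge these sets to disjoint bounded open sets $O_j$, and choose $\rho$ so that they lie in $\Omega$. As $q\to\infty$, the measure $F_T*\Lambda_{K_j}$ converges weakly to $\Lambda_{K_j}$. The portmanteau theorem gives

$$
\liminf_{q\to\infty}S_{\mathcal G}\ge\sum_j\Lambda_{K_j}(O_j)>S'.
$$

(b) The claims about $\mathcal G$ and $G$ follow directly from the choice of $q$, and $T\ge2d$. Let $V$ have density $F_T$. Since $V$ is symmetric and $\Sigma^{-1}\preceq I$,

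$$
\lambda_K^{\mathcal G}(\omega)\ge\lambda_K(\omega)\,\mathbb E\Big[\cosh(\omega^{\mathsf T}\Sigma^{-1}V)\,e^{-V^{\mathsf T}\Sigma^{-1}V/2}\Big]\ge\lambda_K(\omega)\,\mathbb Ee^{-|V|^2/2}.
$$

For a standard normal $\xi$, we have $\mathbb Ee^{-V_1^2/2}=\mathbb E(1-|\xi|/T)_+\ge1-1/T$. Hence $\lambda_K^{\mathcal G}\ge(1-d/T)\lambda_K\ge\lambda_K/2$. Take the supremum over $K$ and integrate over $\Omega$. ∎

The second lemma simulates a Poisson variable from a Gaussian one. The usual square-root approximation has variance $1/4$ and a polynomially small error. A smaller variance makes the error exponentially small, which is what allows the exponent in Corollary 2.

**Lemma 2.** *There is a Markov kernel from $\mathbb R$ to $\{0,1,\ldots\}$ that, for every $\mu\ge0$, maps $\mathcal N(\mu,1/32)$ to a law within total variation $2e^{-\mu^2/2}$ of $\operatorname{Poisson}(\mu^2)$.*

*Proof.* Let $\sigma^2=1/32$, and let $\xi,\xi'$ be independent standard normal variables. For $z\in\mathbb C$ and $y\in\mathbb R$, put

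$$
F_k(z)=e^{-z^2}z^{2k}/k!,\qquad H_k(y)=\mathbb EF_k(y+i\sigma\xi').
$$

Each $H_k$ is real by symmetry. We have $\sum_kF_k=1$ and $\sum_k|F_k(y+iv)|=e^{2v^2}$, which is integrable for $v=\sigma\xi'$. Thus $\sum_kH_k(y)=1$. The function $F_k$ is entire and the law of $\xi+i\xi'$ is rotation invariant, so the mean value property gives

$$
\mathbb EH_k(\mu+\sigma\xi)=F_k(\mu). \tag{13}
$$

The signed kernel $H$ therefore produces $\operatorname{Poisson}(\mu^2)$ exactly. It remains to bound its negative mass $\nu(y)=\sum_k(-H_k(y))_+$.

Put $\kappa=1-2\sigma^2$. For $z=y+iv$,

$$
-\frac{v^2}{2\sigma^2}-z^2=\frac{\kappa(z-y/\kappa)^2}{2\sigma^2}-\frac{y^2}\kappa.
$$

Shifting the line of integration to $\operatorname{Re}z=y/\kappa$ gives

$$
H_k(y)=\frac{e^{-y^2/\kappa}}{\sqrt\kappa\,k!}\Big(\frac{\sigma^2}\kappa\Big)^k\operatorname{He}_{2k}\Big(\frac y{\sigma\sqrt\kappa}\Big),
$$

where $\operatorname{He}_j(x)=\mathbb E(x+i\xi)^j$ is the monic Hermite polynomial. Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{j-1}$. They therefore lie in $[-2\sqrt j,2\sqrt j]$.

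It follows that $H_k(y)\ge0$ whenever $y^2/(\sigma^2\kappa)\ge8k$, and in particular whenever $k\le4y^2$. Hence

$$
\nu(y)\le2^{-4y^2}\,\mathbb E\sum_k2^k|F_k(y+i\sigma\xi')|
=(e/16)^{y^2}\,\mathbb Ee^{3\sigma^2\xi'^2}\le2e^{-y^2}.
$$

Take the Markov kernel with masses $(H_k(y))_+/(1+\nu(y))$. Its $\ell_1$ distance from $H(y)$ is $2\nu(y)$. By (13), the total variation error is at most

$$
\mathbb E\nu(\mu+\sigma\xi)\le2e^{-\mu^2/(1+2\sigma^2)}\le2e^{-\mu^2/2}.\qquad∎
$$

### A.3 External statements

**Theorem 4 (Standard probability inequalities; see, e.g., [22]).** *Let $W_1,\ldots,W_\ell$ be independent, let $W=\sum_iW_i$, and let $x>0$.*

- *Hoeffding: if $W_i$ is uniform on $\{-b_i,b_i\}$, then $\Pr(W^2>x\sum_ib_i^2)\le2e^{-x/2}$.*
- *Bernstein: if $|W_i-\mathbb EW_i|\le b$ and $\operatorname{Var}W\le V$, then $\Pr(|W-\mathbb EW|\ge x)\le2\exp(-x^2/(2V+2bx/3))$.*
- *Chernoff: if $0\le W_i\le b$ and $\mathbb EW\le x$, then $\Pr(W\ge2x)\le e^{-x/(3b)}$. A Poisson variable with mean at least $2x$ is below $x$ with probability at most $e^{-x/4}$.*
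- *Paley–Zygmund: if $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.*

**Theorem 5 (De Bruijn's identity and monotonicity of Fisher information; [21]).** *Let $a$ be a bounded random vector in $\mathbb R^G$, and let $\xi$ be an independent standard Gaussian vector. For $s>0$, the density $p_s$ of $a+\sqrt s\,\xi$ satisfies*

$$
\frac{\mathrm d}{\mathrm ds}h(a+\sqrt s\,\xi)=\frac12\int\frac{|\nabla p_s|^2}{p_s}.
$$

*If the coordinates of $a$ are independent and each has Fisher information at most $I_0$, then $\int|\nabla p_s|^2/p_s\le GI_0$.*
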